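# THE PRICE OF A RECOURSE CONTRACT: TRAINING AGAINST UNKNOWN DEPENDENCE TAKES EXPONENTIALLY MANY EXAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recourse contract bounds the probability that a returning applicant is rejected, whatever the dependence between the applicant and the retrained model. Such a bound can be vacuous even for an accurate model. We ask whether the institution can repair this by changing how it trains. For a model class of VC dimension $d$ it always can, but the worst-case number of training examples required is $2^{\Theta(d)}$, compared with $\Theta(d)$ under independence. We construct a class on which no rule, however improper or randomized, does noticeably better with $2^{\Omega(d)}$ examples than a rule that ignores its data. Labels are noiseless, the training sample is i.i.d., and the applicant has exactly the distribution of a qualified member of the population. We also determine the price of a dependence budget. With $\iota\ge1$ nats of mutual information between the applicant and $n$ training examples, the minimax error is $\sqrt{d\iota/n}$ up to one logarithm, over an exponentially long range of sample sizes. The construction glues populations along a finite group with no short coset cycles, and controls the VC dimension by a majority rule that allows at most eight exceptions on each overlap.

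## 1 INTRODUCTION

An applicant who follows recourse advice is usually judged by a model trained after the advice was given. The same economic conditions can affect both what the applicant does and which records enter the training set. *Recourse as a Contract* (Anonymous, 2027) therefore evaluates failure under the worst coupling of the response and the future model. That paper shows that the worst-coupling risk $J^\uparrow$ can equal one while the risk under independence is small. It names control of the model channel as one possible remedy.

The institution controls its training rule, so the question is: *can a model class that is learnable also be learned in a way that supports a contract, and with how much data?* This is also a basic question about PAC learning. The usual guarantee assumes that the test example has the population distribution and that it is independent of the training sample. A contract keeps the first assumption and drops the second.

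**Contributions.** (1) We show that the gap between the two risks can be total for every training rule. On some class of VC dimension at most $d$, any rule that uses $2^{\lfloor d/1000\rfloor}$ examples and rarely accepts unqualified applicants has $J^\uparrow$ close to one on some population (Theorem 3.1). (2) Voting gives an exponential upper bound, so the worst-case sample complexity is $2^{\Theta(d)}$ (Proposition 4.1 and Theorem 4.2). (3) Under a mutual-information budget we find the minimax error up to a logarithm. One nat of dependence already changes the noiseless rate from $d/n$ to about $\sqrt{d/n}$ (Theorem 4.2). (4) For partial concept classes, no sample size suffices even at VC dimension one (Corollary 4.3).

The upper bounds combine standard tools, chiefly the dual uniform-convergence argument of Moran & Yehudayoff (2016). The finite groups we use are due to Otto (2012), whose argument we reproduce for completeness. Our majority rule borrows the halving idea (Littlestone, 1988), and bounding VC dimension through a balanced separator is a known technique (see Bousquet & Thomassé, 2015). What is new is the hard class, its analysis, and the lower bounds.

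## 2 Problem formulation

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a class on a countable domain, with label 1 meaning qualified. Its VC dimension is $d$. Its dual VC dimension $d^*$ is the largest number of hypotheses on which points induce every label pattern, and $d^*<2^{d+1}$ (Assouad, 1983). A *population* is a law $P$ of $(X,Y)$ with $Y=f(X)$ for some $f\in\mathcal H$. Logarithms are natural unless marked, and $c,C$ denote positive universal constants.

A *rule* maps a sample $S\sim P^n$ to acceptance probabilities $\mathcal A_S:\mathcal X\to[0,1]$. It knows $\mathcal H$ and is otherwise unrestricted. Its private randomness is averaged into $\mathcal A_S$.

**Definition 2.1 (Contract risk of a rule).** Let the returning applicant $Z$ have the law of $X$ given $Y=1$. Set
$$J^\uparrow(\mathcal A,P)=\sup_\varpi\ \mathbb E_\varpi[1-\mathcal A_S(Z)],$$
where $\varpi$ ranges over couplings of $Z$ and $S$. The *false acceptance rate* is $\mathrm{FA}(\mathcal A,P)=\mathbb E\,\mathcal A_S(Z')$, where $Z'$ has the law of $X$ given $Y=0$ and is independent of $S$.

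This is a favorable case for recourse: everyone returns, everyone has become qualified, and the population does not drift. A rule that accepts with a fixed probability has $J^\uparrow+\mathrm{FA}=1$.

**Definition 2.2 (Minimax error under dependence).** For $\iota\in[0,\infty]$,
$$\mathcal R_n(\mathcal H,\iota)=\inf_{\mathcal A}\ \sup_P\ \sup_\varpi\ \mathbb E_\varpi|\mathcal A_S(X)-Y|.$$
Here $\varpi$ couples $S\sim P^n$ with $(X,Y)\sim P$, subject to $I_\varpi(S;(X,Y))\le\iota$. Let $\mathcal R_n(d,\iota)$ be the supremum over classes of VC dimension at most $d$.

The case $\iota=0$ is ordinary realizable learning, with rate $d/n$. For balanced labels, a rule's error under the worst unrestricted coupling is at least $(J^\uparrow+\mathrm{FA})/2$. Upper bounds on that error therefore give contracts.

## 3 When no training rule helps

**Theorem 3.1 (Catastrophic dependence for every rule).** *For every integer $N\ge2$ there is a class $\mathcal H_N$ on a finite domain, of VC dimension less than $1000\lceil\log_2N\rceil$, with the following property. For every rule using at most $N$ examples, some population with balanced labels satisfies*
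$$J^\uparrow(\mathcal A,P)+\mathrm{FA}(\mathcal A,P)\ \ge\ 1-\frac1N.$$
*The bound is witnessed by a coupling under which $S$ and $Z$ are independent given an environment $E$ of entropy $5N\log(N+1)$. It holds even if the rule is told $E$.*

With $N$ examples, any consistent learner for $\mathcal H_N$ has error $O(\log^2N/N)$ on an independent applicant. It can nevertheless reject almost every qualified returning applicant. No other rule avoids this on all populations, except by accepting unqualified applicants at nearly the same rate as qualified ones.

The failure occurs under an actual coupling. A better certificate or a longer model history cannot remove it.

## 4 The price of dependence

Enough data always restores a guarantee.

**Proposition 4.1 (Voting).** *For $d\ge1$, $n\ge2$ and $\iota\ge1$, majority votes of models trained on disjoint subsamples give*
$$\mathcal R_n(\mathcal H,\infty)\le C\,\frac{d(d^*+\log n)}n,\qquad \mathcal R_n(\mathcal H,\iota)\le C\sqrt{\frac{d\iota}n}.$$

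For linear classifiers $d^*=O(d)$, so the cost is polynomial. In general, neither the exponential dependence on $d$ nor the product $d\iota$ can be avoided.

**Theorem 4.2 (Minimax price of dependence).** *Let $d\ge1000$.*

*(i) (Unrestricted dependence.) For every $n\ge2$,*
$$c\min\Big\{1,\frac{2^{d/1000}}n\Big\}\ \le\ \mathcal R_n(d,\infty)\ \le\ C\,\frac{d(2^d+\log n)}n.$$

*(ii) (Dependence budget.) If $\iota\ge1$, $n\ge d\iota$ and $n\iota\le2^{d/500}$, then*
$$\frac{c}{\log(2n\iota/d)}\sqrt{\frac{d\iota}n}\ \le\ \mathcal R_n(d,\iota)\ \le\ C\sqrt{\frac{d\iota}n}.$$

Up to logarithms, error $\varepsilon$ thus costs $2^{\Theta(d)}/\varepsilon$ examples under unrestricted dependence, and $d\iota/\varepsilon^2$ examples in the range of (ii).

The first upper bound needs hypotheses that are defined everywhere. A *partial* concept is defined only on a subset of the domain, and its populations are supported there. Partial classes of VC dimension one are learnable with error $O(1/n)$ under independence (Alon et al., 2021).

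**Corollary 4.3 (Learnable classes with no contract).** *There is a partial class $\mathcal H$ of VC dimension one with $\mathcal R_n(\mathcal H,\infty)=1/2$ for every $n$.*

## 5 A class that hides the coupling

Each training example will give an almost correct hint about the label of every other point. The coupled applicant will be a qualified point on which all $N$ hints are wrong. We first arrange that this applicant looks like an ordinary unqualified one. We then extend all the labelings involved to a class of small VC dimension.

Fix $N\ge2$ and put
$$B=(N+1)^5,\quad L=2B^{N+1},\quad k=1000\lceil\log_2N\rceil,\quad R=3k2^k(L+1)^L.$$

**Profiles and hints.** A *profile* is a triple $(y,q,\Lambda)\in\{0,1\}\times[B]\times[B]^N$, consisting of a label, a code and a list. The code and the list entries are its *symbols*. A *type* $\omega$ is a bijection from the *heights* $1,\dots,L$ to the profiles, written $i\mapsto(y_i,q_i,\Lambda_i)$. Let $\Omega$ be the set of types. For $i,j\in[L]$, define the hints about $i$ by
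$$\lambda_\omega(i\mid j)=y_i\mathbf 1\{q_j\notin\Lambda_i\},\qquad \lambda_\omega(i\mid L+1)=y_i.$$

Consider a tuple $\mathbf i=(i_0,\dots,i_N)\in[L]^{N+1}$.

- It is *plain* in $\omega$ if $y_{i_0}=0$ and all symbols at $i_0,\dots,i_N$ are distinct.
- It is *aimed* in $\omega$ if $y_{i_0}=1$, $\Lambda_{i_0}=(q_{i_1},\dots,q_{i_N})$, and the symbols at $i_1,\dots,i_N$ together with $q_{i_0}$ are distinct.

In either case we call it *special*. For a special tuple and $a\ne b$,
$$\lambda_\omega(i_a\mid i_b)=\begin{cases}y_{i_a},&a\ge1,\\0,&a=0.\end{cases}\tag{1}$$

A *move* is a triple $(\mathbf i,\omega,\omega')$ such that $\mathbf i$ is aimed in $\omega$ and plain in $\omega'$, and the two types have the same profiles at $i_1,\dots,i_N$. The move exchanges $\omega$ and $\omega'$ and fixes all other types. By (1), it preserves hints between distinct entries of $\mathbf i$. Let $\Sigma$ be the set of moves.

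**Gluing populations.** For a group $G$ with generators indexed by $\Sigma$, let $G_\alpha$ be the subgroup generated by $\alpha\subseteq\Sigma$. A *coset cycle* of length $m\ge2$ is a sequence $(g_j,\alpha_j)_{j\in\mathbb Z_m}$ such that, for every $j$,
$$g_{j+1}\in g_jG_{\alpha_j},\qquad g_jG_{\alpha_{j-1}\cap\alpha_j}\ \cap\ g_{j+1}G_{\alpha_j\cap\alpha_{j+1}}=\emptyset.$$

**Lemma 5.1 (Acyclic groups; Otto, 2012).** *For every $r\ge2$ there is a finite group $G$, with generators indexed by $\Sigma$, that acts on $\Omega$ through the given moves and has no coset cycle of length at most $r$.*

Fix such a group for $r=R+R^2$. It acts freely on the set of *worlds* $\mathcal W=\Omega\times G$ by $(\omega,g)a=(\omega a,ga)$. The type of a world is its first coordinate. We call the sets $wG_\alpha$ *cosets*, and use two kinds.

- Let $\Sigma_i$ be the set of moves whose tuple contains $i$. The *point* of world $w$ at height $i\in[L+1]$ is $(i,wG_{\Sigma_i})$. Points of height $L+1$ are *apexes*; their cosets are singletons. The other points form the domain $\mathcal X$.
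- Let $\Sigma(\omega)$ be the set of moves fixing $\omega$. The *block* of a world $w$ of type $\omega$ is $wG_{\Sigma(\omega)}$. Blocks partition $\mathcal W$, and each block has a single type.

A point *lies in* a block if their cosets meet. Two distinct points are *adjacent* if they lie in a common block. Write $|u|$ for the height of $u$.

**Lemma 5.2 (Local tree structure).**

*(i) Suppose two distinct blocks have common points. These points have distinct heights, contained in a tuple that is special in the first block's type. Both types give the same hints between distinct common points.*

*(ii) The graph induced by any set $U$ of at most $R$ points has a tree decomposition in which each node $z$ is assigned a block containing its part $U_z$, and neighboring nodes are assigned distinct blocks.*

Recall that in a tree decomposition every adjacent pair lies in some part, and the nodes containing any given point form a nonempty subtree.

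By (i), $\lambda(u\mid v)=\lambda_\omega(|u|\mid|v|)$ is well defined for $u\in\mathcal X$ adjacent to $v$, using the type of any common block. Moreover, if $A$ is a set of points common to two distinct blocks, then
$$|A|\le N+1,\qquad\text{and for }u\in A,\ \ \lambda(u\mid v)\text{ is the same for all }v\in A\setminus\{u\}.\tag{2}$$

Let $P_w$ be uniform on the $L$ non-apex points of $w$, labeled by the type of $w$. A rule sees points and labels. The profile of a point varies between the worlds that contain it.

**Lemma 5.3 (Hidden coupling).** *Given $w$, draw $S\sim P_w^N$ and let $E\in[B]^N$ be its sequence of codes. Let $Z$ be the point with profile $(1,q,E)$, for an independent uniform $q\in[B]$. Let $Z'$ be an independent uniform unqualified point of $w$. Then $Z$ is uniform on the qualified points of $w$. When $w$ is uniform on $\mathcal W$, the laws of $(S,E,Z)$ and $(S,E,Z')$ are within $1/N$ in total variation.*

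**Hypotheses.** Fix an apex $s$. A point is *live* if it can be reached from $s$ along a path of strictly decreasing heights. The *level* $\ell(u)$ of a live point $u\ne s$ is the largest height of a live neighbor. Set $\ell(s)=\infty$, and for live $u\neq s$ put
$$K(u)=\{v\text{ live and adjacent to }u:\ \ell(v)>\ell(u)\}.$$
Section A.4 shows that the points of $K(u)$ are pairwise adjacent and have distinct heights. Every highest live neighbor of $u$ belongs to $K(u)$, so there is only one. Call it the *anchor* $t(u)$.

**Definition 5.4 (The hard class).** Set $h_s(u)=0$ if $u$ is not live. Label the live points of $\mathcal X$ in decreasing order of level. The *dissenters* and *voters* of $u$ are
$$D(u)=\{v\in K(u)\setminus\{t(u)\}:h_s(v)\ne\lambda(v\mid t(u))\},\qquad V(u)=\begin{cases}\{t(u)\},&|D(u)|\le4,\\D(u),&|D(u)|\ge5.\end{cases}$$
Set $h_s(u)=1$ exactly when at least half of the hints $\lambda(u\mid v)$, $v\in V(u)$, equal 1. Let $\mathcal H_N=\{h_s:s\text{ an apex}\}$.

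Decreasing heights limit how far a hypothesis can spread. Letting the dissenters vote prevents exceptional labels from accumulating as it spreads.

**Lemma 5.5 (Locality).** *For every apex $s$ and $u\in\mathcal X$ there is a set of at most $(L+1)^L$ points, containing $s$ and $u$, such that Definition 5.4 gives the same value $h_s(u)$ in every induced subgraph containing that set.*

**Proposition 5.6 (Small VC dimension).** *The class $\mathcal H_N$ shatters no set of $k$ points.*

## 6 Related work

**Robust recourse.** Methods for recourse under model change or multiplicity choose an action against a given family of models (Pawelczyk et al., 2020; Upadhyay et al., 2021; Jabbari, 2026). Anonymous (2027) certifies a given model law, exhibits a law with $J^\uparrow=1$, and introduces the dependence budget used here. Theorem 3.1 allows the institution to choose any training rule.

**Stability and replicability.** Averaging stabilizes learning algorithms (Soloff et al., 2024; Barber & Samworth, 2026). Replicability at each fixed input has sample complexity linear in $d$ (Hopkins et al., 2025; Zhang, 2026). Our lower bound imposes no stability requirement. It concerns only the error on an applicant with the correct distribution.

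**Dual VC dimension.** The dual dimension appears in upper bounds for sample compression (Moran & Yehudayoff, 2016) and adversarial robustness (Montasser et al., 2019). Cai et al. (2026) removed the resulting exponential from compression, while proper compression can require exponential size (arXiv:2612.44200). In our problem the exponential is necessary without any restriction on the predictor. Brukhim et al. (2022) earlier used coset complexes without short cycles to separate dimensions in multiclass learning.

**Dependent test data.** Goldwasser et al. (2020) allow arbitrary test examples, but let the learner see the unlabeled test set and abstain. Our budgeted upper bound uses a standard change of measure, as in information-theoretic generalization bounds (Xu & Raginsky, 2017).

## 7 Conclusion and Limitations

Every binary VC class can be learned in a way that supports a recourse contract under arbitrary dependence. In the worst case this takes exponentially more data than ordinary learning, and no training rule avoids the cost.

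**Limitations.** (i) The hard class is artificial and has a very large domain; classes with small dual dimension are much easier. (ii) The constant in the exponent is not determined. (iii) Theorem 4.2(ii) leaves a logarithmic gap. (iv) The upper bounds assume realizable labels and address model-caused failure, so they do not cover non-return.

## A Proofs

### A.1 Proof of Lemma 5.1

This is Otto's chain construction. Let $G^0$ be the permutation group generated by the moves on $\Omega$.

Given $G^p$, a *$p$-chain* consists of at most $r$ successive copies of subgroups $G^p_{\alpha_j}$ with $|\alpha_j|\le p$. For chosen $e_j\in G^p_{\alpha_j}$, identify $e_jx$ in copy $j$ with $x$ in copy $j+1$, for all $x\in G^p_{\alpha_j\cap\alpha_{j+1}}$. The two gluing sets in a copy are required to be disjoint.

A generator acts by right multiplication on the copies whose $\alpha_j$ contains it, and fixes all remaining elements. This is a well-defined permutation with trivial square. Let $G^{p+1}$ be generated by the action on the disjoint union of $G^p$ and all $p$-chains. It is finite and maps onto $G^p$. We prove by induction:

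- **(a)** The map $G^{p+1}_\beta\to G^p_\beta$ is an isomorphism for $|\beta|\le p$.
- **(b)** $G^{p+1}$ has no coset cycle of length at most $r$ with all $|\alpha_j|\le p$.

Both are trivial for $p=0$. For $p\ge1$, statement (b) at $p-1$, for cycles of length two, gives $G^p_\alpha\cap G^p_{\alpha'}=G^p_{\alpha\cap\alpha'}$ when $|\alpha|,|\alpha'|<p$. The identity is trivial for nested sets, so it holds whenever $|\alpha\cup\alpha'|\le p$.

A $\beta$-orbit in a $p$-chain is therefore a chain of cosets of the groups $G^p_{\beta\cap\alpha_j}$, with consecutive pieces meeting in one coset of $G^p_{\beta\cap\alpha_j\cap\alpha_{j+1}}$. If some piece has $\beta\subseteq\alpha_j$, that piece is the whole orbit. Otherwise, by (a) at $p-1$, the orbit is isomorphic to a $(p-1)$-chain, on which $G^p$ acts. In both cases, a word in $\beta$ that is trivial in $G^p$ acts trivially on the orbit. This proves (a).

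For (b), given such a coset cycle, put $e_j=g_j^{-1}g_{j+1}$. By (a) these elements define a $p$-chain. The product $e_1\cdots e_m$ sends the identity of the first copy into the last copy. That identity lies only in the first copy, by the disjointness condition at $j=1$. This contradicts $e_1\cdots e_m=1$.

Take $G=G^{|\Sigma|+1}$. □

### A.2 Proof of Lemma 5.2

**Cosets.** Since there is no coset cycle of length two,
$$wG_\alpha\cap wG_\beta=wG_{\alpha\cap\beta}.\tag{3}$$
Suppose cosets $C_1,\dots,C_m$, with $3\le m\le r$, meet consecutively in cyclic order and no three consecutive ones have a common element. Choosing $w_j\in C_{j-1}\cap C_j$ gives a coset cycle, which is impossible.

Thus the intersection graph of cosets has no induced cycle of length $4,\dots,r$, and any three pairwise meeting cosets have a common element. By (3) and induction, the latter holds for any finite family of pairwise meeting cosets. We call this the Helly property.

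**(i)** Let $A$ be the set of points common to blocks $b\ne b'$. It contains no apex. The cosets of any $u,v\in A$ meet, since otherwise $b,u,b',v$ would be an induced four-cycle. In particular, distinct points of $A$ have distinct heights.

By the Helly property, there are $w\in b$ and $w'\in b'$ in all the cosets of points of $A$. By (3), $w'$ is obtained from $w$ by moves whose tuples contain every height of $A$. These moves preserve the hints between those heights. Since $w'\notin b$, some move changes the type. The first such move has a tuple that is special in the type of $b$.

**(ii)** Choose a common block for each adjacent pair in $U$. The points of $U$ and the chosen blocks give at most $r$ cosets, so their intersection graph is chordal. It has a tree decomposition whose parts are cliques (Gavril, 1974).

Each part has a common world. Assign its node the block of that world. Contract every tree edge whose ends have the same block, and keep only the points in each part. All nodes that contained a given chosen block are merged, so each adjacent pair of points lies in a part. The other required properties follow from the construction. □

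### A.3 Proof of Lemma 5.3

For each $w$, the sampled profiles are independent and uniform. Hence $(q,E)$ is uniform, and $Z$ has the stated law.

Let $i_1,\dots,i_N$ be the sampled heights and $i_0$ the height of the test point. Unless two of at most $(N+1)^2$ independent uniform symbols coincide, $\mathbf i$ is aimed in the experiment with $Z$ and plain in the experiment with $Z'$. In each experiment, this fails with probability at most $(N+1)^4/(2B)\le1/N$. It suffices to show that the two observations have the same law conditionally on $\mathbf i$ being special.

Under this conditioning, $(w,\mathbf i)$ is uniform over all pairs with $\mathbf i$ aimed, respectively plain, in the type of $w$. Let $\mathbf p$ be the sequence of training profiles. In each case, the number of compatible types is the same for every tuple $\mathbf i$ of distinct heights and every $\mathbf p$ with distinct symbols. So $(\mathbf i,\mathbf p)$ has the same law in both experiments.

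Given $(\mathbf i,\mathbf p)$, draw independently a uniform compatible aimed type $\omega$, a uniform compatible plain type $\omega'$, and a uniform $g\in G$. Let $a$ be the move $(\mathbf i,\omega,\omega')$. Then $w=(\omega,g)$ and $wa=(\omega',ga)$ have the two required conditional laws. They have the same points at all heights of $\mathbf i$, and the same training labels and codes. □

### A.4 Proof of Lemma 5.5

**The definition is valid.** The following argument applies in any induced subgraph containing $s$. If $\ell(u)=L+1$, then $K(u)=\{s\}$. Otherwise, let $v,v'\in K(u)$ be distinct. Let $\Gamma$ be the union of two descending paths from $s$, ending at highest live neighbors of $v$ and $v'$.

The set $\Gamma$ is connected. Its points are live and have heights greater than $\ell(u)$, so none is equal or adjacent to $u$. Apply Lemma 5.2(ii) to $\Gamma\cup\{u,v,v'\}$. The nodes meeting $\Gamma$ and the nodes containing $u$ form disjoint subtrees. Both $v$ and $v'$ occur along the whole path between these subtrees, so they are common to two distinct blocks. They are therefore adjacent and have distinct heights. In particular, $|K(u)|\le L$.

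**Locality.** Passing to an induced subgraph can only remove live points and lower levels. If $u$ is not live, the set $\{s,u\}$ therefore suffices.

Otherwise take the closure of $\{u\}$ under $v\mapsto K(v)$, stopping at $s$. Levels increase at every step, so the closure has at most $\sum_{j=0}^LL^j\le(L+1)^L$ points.

Consider an induced subgraph containing this closure, and argue by decreasing level. If all points of $K(v)$ retain their levels and labels, then $v$ remains live and retains its anchor and level. No further point can enter $K(v)$, because levels cannot rise. Thus $v$ retains its label. □

### A.5 Proofs of Proposition 5.6 and Theorem 3.1

Suppose a set $T$ of $k$ points is shattered. Choose $2^k$ apexes realizing its patterns. Let $U$ be the union of the sets from Lemma 5.5 for these apexes and the points of $T$. Then $|U|\le R$. From now on, compute all hypotheses in the graph induced on $U$; they still shatter $T$. Fix a tree decomposition from Lemma 5.2(ii).

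**Step 1: propagation along the tree.** Fix one of the apexes $s$. It lies in only one block, so it occurs at only one node. Root the tree there.

Let $A_z$ be the intersection of $U_z$ with its parent's part, and set $A_z=\{s\}$ at the root. Points of $U_z\setminus A_z$ are *born* at $z$. Every neighbor of a point born at or below $z$ is either in $A_z$ or is itself born at or below $z$.

If $A_z$ has no live point, nothing born at or below $z$ is live. Otherwise call $z$ *active*, let $t_z$ be the highest live point of $A_z$, and put
$$X_z=\{v\in A_z\setminus\{t_z\}\text{ live}:h_s(v)\ne\lambda(v\mid t_z)\},\qquad D_z=\{v\in X_z:\ell(v)>|t_z|\}.$$
We call the points of $X_z$ *exceptions*. A descending path from $s$ to a point born at or below $z$ passes through $A_z$. Every such live point is thus lower than $t_z$ and has level at most $|t_z|$. This gives three facts.

- **(F1)** The live points of $U_z$ are $t_z$ and the points strictly lower than $t_z$.
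- **(F2)** Every live point born at $z$ has anchor $t_z$ and dissenter set $D_z$. Write $V_z$ for the corresponding voter set.
- **(F3)** Let $z'$ be an active child of $z$. If $t_z\in A_{z'}$, then $t_{z'}=t_z$ and $D_{z'}=D_z\cap A_{z'}$. Otherwise $D_{z'}=X_{z'}$, because every live point of $A_{z'}$ has level at least $|t_z|>|t_{z'}|$.

Consequently, the live points of $A_z$, their labels, and $D_z$ determine the labels of all points born at or below $z$.

**Step 2: there are at most eight exceptions.** We show that every active node satisfies one of
$$\text{(I)}\quad X_z=D_z\ \text{ and }\ |X_z|\le8,\qquad\qquad\text{(II)}\quad|D_z|\le4\ \text{ and }\ |X_z|\le6.$$
Both sets are empty at the root. Let $z'$ be an active child of $z$. Call a point of $X_{z'}$ *inherited* if it lies in $A_z$, and *new* otherwise.

*Inherited exceptions.* An inherited exception $v$ differs from $t_z$, by (F3). If $A_z\cap A_{z'}$ contains another point $v'$, then (2) gives
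$$\lambda(v\mid t_{z'})=\lambda(v\mid v')=\lambda(v\mid t_z),$$
so $v\in X_z$. There are therefore at most $\max\{1,|X_z\cap A_{z'}|\}$ inherited exceptions. If $t_z\in A_{z'}$, they all belong to $X_z$.

*New exceptions.* There are at most two. The heights of $A_{z'}$ lie in a tuple $\mathbf i$ that is special in the type of the block at $z$. At most one new exception has height $i_0$. Any other new exception $u$ has $\lambda(u\mid t_{z'})=y_{|u|}$, by (1). Hints never exceed labels, so $y_{|u|}=1$ and $h_s(u)=0$. The list of $u$ then contains the codes of more than half of the voters in $V_z$. Two such lists would share a symbol, which a special tuple forbids.

Moreover, if a new exception $u$ exists, then
$$|V_z\cap A_{z'}|\le|V_z|/2.\tag{4}$$
Indeed, by (2), every voter in $A_{z'}$ gives $u$ the hint $\lambda(u\mid t_{z'})$.

There are now three cases.

1. Suppose $|D_z|\le4$. Then $|X_z|\le6$ and $V_z=\{t_z\}$. If $t_z\in A_{z'}$, then (4) excludes new exceptions, and (II) holds at $z'$. Otherwise $|X_{z'}|\le6+2$, and (I) holds by (F3).
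2. Suppose $|D_z|\ge5$ and there is no new exception. Then (I) holds at $z$. The bound on inherited exceptions and (F3) give (I) at $z'$.
3. Suppose $|D_z|\ge5$ and there is a new exception. Then $V_z=D_z=X_z$ has at most eight points, and by (4) at most four lie in $A_{z'}$. Hence $|X_{z'}|\le6$. By (F3), (II) holds if $t_z\in A_{z'}$, and (I) holds otherwise.

**Step 3: counting patterns.** Assign each point of $T$ to a node containing it. Choose a node $z$ whose removal leaves components with at most $k/2$ assigned points each. This choice does not depend on $s$. Call a component *occupied* if it contains a point of $T\setminus U_z$.

Let $W\subseteq U_z$ consist of $T\cap U_z$ and the intersections of $U_z$ with the neighboring parts in occupied components. By (2), $|W|\le k(N+1)$. Put $M=kN(N+1)+2$.

For each apex $s$, record the following data, with all entries empty if $z$ is inactive.

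1. Record $\{t_z\}\cap W$ and the set of points of $W$ lower than $t_z$. There are at most $M^2$ possibilities.
2. Record $D_z\cap W$. There are at most $M^8$ possibilities.
3. Record the hint vector on $W$ of each of the at most eight voters, using the type of the block at $z$. Such a vector depends only on which symbol in the lists of $W$, if any, is the voter's code. There are at most $M^8$ possibilities.
4. Record the live points of $W$ where $h_s$ differs from the majority of these vectors, with ties resolved as 1. There are at most $M^9$ possibilities.

For the last count, points born at $z$ agree with the majority by (F2). Live points of $A_z\setminus(X_z\cup\{t_z\})$ agree with every voter by (2). So at most nine points differ.

By (F1), these data determine the live points of $W$ and all labels on $W$. By (F3), they also determine $D_{z'}$ for each active child $z'$ of $z$ in an occupied component. Step 1 then determines the labels on $T$, except possibly for the at most $k/2$ points in the component containing the root.

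That component is one of at most $k$ occupied components, or no labels are missing. Therefore
$$2^k\le(k+1)\,2^{k/2}M^{27}\le2^{k/2}(2k)^{28}N^{54}.$$
Write $k=1000j$, where $j=\lceil\log_2N\rceil\ge1$. Taking binary logarithms gives
$$500j\le28(11+\log_2j)+54j\le280+82j,$$
which is false. This proves Proposition 5.6. □

**Theorem 3.1.** Let $s$ be the apex of a world $w$. Every other point $u$ of $w$ has $K(u)=\{s\}$, so $h_s(u)=\lambda(u\mid s)=y_{|u|}$. Thus $P_w$ is realizable by $\mathcal H_N$, and its labels are balanced.

By Lemma 5.3, every rule, even one given $E$, satisfies
$$\mathbb E[1-\mathcal A_S(Z)]+\mathbb E\,\mathcal A_S(Z')\ge1-1/N\tag{5}$$
when $w$ is uniform. Some fixed $w$ satisfies it as well. For that world, $S$ and $Z$ are independent given $E$, and $H(E)=N\log B$. □

### A.6 Proofs of Proposition 4.1, Theorem 4.2 and Corollary 4.3

**Proposition 4.1.** We use the following theorem of Aden-Ali et al. (2024). In the realizable case, the majority of three empirical risk minimizers, trained by the same algorithm on independent samples of size $m$, has expected error at most $Cd/m$.

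Split the sample to train $M$ independent copies $g_1,\dots,g_M$ of this classifier, and output their majority. For the choices of $M$ below, the claimed bounds are trivial if $3M>n$. Let $\mathcal K$ be the set of $x$ with $\mathbb P\{g_1(x)\ne f(x)\}\le1/4$. Markov's inequality gives $\mathbb P\{X\notin\mathcal K\}\le CdM/n$.

We may replace $d^*$ by $\max\{1,d^*\}$. For $M\ge d^*$, Sauer's lemma shows that points induce at most $(3eM/d^*)^{d^*}$ patterns on any $M$ such classifiers. By the VC inequality (Devroye et al., 1996, Theorem 12.5),
$$\mathbb P\Big\{\sup_x\Big|\frac1M\sum_jg_j(x)-\mathbb Eg_1(x)\Big|>\frac15\Big\}\le8(3eM/d^*)^{d^*}e^{-M/800}.$$
This is at most $1/n$ for $M=\lceil C(d^*+\log n)\rceil$. Outside this event, the vote is correct on all of $\mathcal K$. A union bound, which holds under every coupling, proves the first claim.

Under independence, Hoeffding's inequality bounds the probability of an error with $X\in\mathcal K$ by $e^{-M/8}$. If this probability is $p$ under a coupling with information at most $\iota$, data processing gives $\iota\ge pM/8-\log2$. The total error is at most $CdM/n+8(\iota+\log2)/M$. Take $M=\lceil\sqrt{n\iota/d}\rceil$. □

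**Theorem 4.2.** The upper bounds follow from Proposition 4.1.

For the lower bounds, take an integer $1\le j\le d/1000$, and set $N=2^j$ and $m=\lfloor d/(1000j)\rfloor$. Form the product of $m$ copies of $\mathcal H_N$ on disjoint domains, and add one point that is always labeled 0. This class has VC dimension at most $d$. Put
$$\varepsilon=\min\Big\{1,\ \frac{mN}{2n},\ \frac{2\iota}{N\log B}\Big\}.$$
Give the extra point mass $1-\varepsilon$. Give copy $a$ mass $\varepsilon/m$, distributed as $P_{w_a}$.

Generate the training sample by first choosing the copy of each example, and then reading successive entries from an i.i.d. sequence for that copy. Choose the copy and label of the test example independently of this sample. For a qualified test example, apply the coupling of Lemma 5.3 to the first $N$ entries of its copy's sequence. Otherwise draw the test point independently.

The marginals are correct. The test copy and label are independent of $S$, and a qualified test point depends on $S$ only through $N$ codes. So the mutual information is at most $(\varepsilon/2)N\log B\le\iota$.

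By Markov's inequality, a given copy supplies at most $N$ training examples with probability at least $1/2$. Condition on such an allocation and on the data from all other copies, and average over independent uniform worlds $w_a$. By (5), the error on the given copy is at least $(1-1/N)/2\ge1/4$. Hence
$$\mathcal R_n(d,\iota)\ \ge\ \frac\varepsilon8\ \ge\ c\min\Big\{1,\ \frac{d2^j}{jn},\ \frac{\iota}{j2^j}\Big\}.$$
For (i), take $j=\lfloor d/1000\rfloor$. For (ii), take $j=1+\lfloor\log_2\sqrt{n\iota/d}\rfloor$. The hypotheses ensure $1\le j\le d/1000$. □

**Corollary 4.3.** For each world, take the partial concept given by its $L$ labeled points. Two points with at most one common block receive at most one joint labeling. If $u,v$ have several common blocks, Lemma 5.2(i) and (1) show that each joint labeling differs from $(\lambda(u\mid v),\lambda(v\mid u))$ in at most one coordinate. So no pair is shattered.

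The union of these classes over $N$, on disjoint domains, also shatters no pair. For any $n$, inequality (5) gives minimax error at least $(1-1/N)/2$ for every $N\ge\max\{n,2\}$. The constant rule $1/2$ gives the matching upper bound. □
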